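# When Is Advice Cheap to Robustify? A Classification of Norms for Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online optimization with convex hitting costs and a norm as the switching cost is a standard setting for algorithms that use machine-learned advice. The goal is to pay at most $1+\epsilon$ times the cost of the advice and at most $\rho$ times the cost of a trusted baseline. For a general norm, the best known $\rho$ is exponential in $1/\epsilon$, whereas the known lower bound is of order $1/\epsilon$. In this paper, we determine which norms admit a polynomial tradeoff and which force an exponential one. In any dimension, finite or infinite, a polynomial $\rho$ is achievable if and only if the Bregman divergence of the norm is symmetric up to a constant factor on the unit sphere. In finite dimension, the optimal $\rho$ is $\exp(\Theta(1/\epsilon))$ if and only if the unit ball has a *sharp face*, which already happens in the $\ell_1$ plane. All other finite-dimensional norms lie strictly in between. For example, the elastic-net norm in three or more dimensions has $\rho=\exp(\Theta(\epsilon^{-1/2}))$. Our algorithms are deterministic, and our lower bounds also hold for randomized algorithms.

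## I. Introduction

Many sequential decision problems charge the agent both for its current action and for changing that action. For example, a data center pays for the servers it runs and also for turning them on and off [1]. When the first cost is convex and the second is a norm, the problem is called convex function chasing. The application dictates the norm. Separate charges per resource lead to $\ell_1$, while physical motion leads to $\ell_2$.

For classical worst-case algorithms, the choice of norm matters little. The optimal competitive ratio is $\Theta(d)$ in every $d$-dimensional normed space [2]–[4]. A machine learning (ML) model can do much better on typical inputs, but it comes with no guarantee. One therefore seeks an algorithm that is *$(1+\epsilon)$-consistent* with the ML advice and *$\rho$-robust* against a trusted baseline.

How fast $\rho$ must grow as $\epsilon\to0$ has remained unclear. The growth is polynomial on the real line [5] and under a diameter bound [6]. It is exponential in general metric spaces [7]. To our knowledge, the published bounds for a given norm, even the $\ell_1$ plane, are $\Omega(1/\epsilon)$ and $2^{O(1/\epsilon)}$. This leaves open whether convexity removes the exponential price.

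In this paper, we answer this question for every norm. We give a necessary and sufficient condition for a polynomial tradeoff and, in finite dimension, a necessary and sufficient condition for an exponential one. Our algorithm, damped interpolation (`DIP`), shifts weight from the advice to the baseline. Shifting weight has a cost, and the weight already shifted produces savings whenever the advice makes a detour. The cost and the savings are the same Bregman divergence with its two arguments exchanged. When they are comparable, the savings compound and the tradeoff is polynomial. When they are not, we construct zigzagging advice that defeats every algorithm. Finally, we apply the classification to common vector and matrix norms.

## II. Related Works

Convex chasing was introduced by Friedman and Linial [8]. Argue et al. [2] and Sellke [3] obtained competitive ratios linear in the dimension, and Christianson [4] proved a matching lower bound in every norm. These algorithms do not use advice, and they can serve as our baseline.

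Antoniadis et al. [9] combine advice with a baseline in any metric space, with ratio $9$ against both. Rutten et al. [5] give a polynomial tradeoff for convex costs on the line and an $\Omega(1/\epsilon)$ lower bound. The closest work is by Christianson, Handina and Wierman [6], who study arbitrary normed spaces. They obtain robustness $O(\epsilon^{-2})$ with consistency $c+\epsilon$, where $c\in[\sqrt2,3]$ depends on the norm. They reach consistency $1+\epsilon$ when the advice stays within a bounded distance of the baseline. We use their ideas of interpolating between the two actions and of following the advice whenever the baseline is comparably expensive.

Exponential lower bounds are known for non-convex costs [5]. For randomized metrical task systems, Christianson, Shen and Wierman [7] prove that the optimal tradeoff is $2^{\Theta(1/\epsilon)}$. Their upper bound applies to convex chasing, because a randomized action can be replaced by its mean [10]. The constant-speed part of our rule follows their gradual shifting of weight. Their lower bound can be rewritten as a convex problem in a transportation norm built from the hard metric space, but this does not decide what happens in a prescribed norm.

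Our consistency proof adds to the algorithm's cost its current distance from the trajectory it must compete with. This is the reservation cost of Li, Yang and Ren [11].

Finally, approximate symmetry of Bregman divergences is studied in first-order optimization [12], and it is known to hold for powers of $L^r$ norms [13], [14]. We show that it is both necessary and sufficient for a polynomial tradeoff.

## III. Formulation for Convex Chasing with Advice

Let $X\ne\{0\}$ be a real normed space. At step $t$, the agent receives a convex function $f_t:X\to[0,\infty]$, an advice action $a_t$ and a baseline action $b_t$. Both actions have finite cost. The agent then chooses $x_t$ and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. All three sequences start at the same point, and the horizon is unknown. We write $\mathrm{cost}_t$, $A_t$ and $B_t$ for the cumulative costs of the agent, the advice and the baseline.

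**Definition 1 (Optimal robustness).** For $\epsilon\in(0,1]$, let $\rho_X(\epsilon)$ be the infimum of all $\rho$ for which some online algorithm satisfies
$$\mathrm{cost}_T\le\min\{(1+\epsilon)A_T,\ \rho B_T\}$$
on every input.

A linear functional $x^*$ *norms* $x$ if its dual norm is at most $1$ and $x^*(x)=\|x\|$. A *norming pair* $(e,e^*)$ is a unit vector together with a functional that norms it. For a unit vector $u$, the quantity $1-e^*(u)=\|u\|-\|e\|-e^*(u-e)$ is the Bregman divergence of the norm.

**Definition 2 (Asymmetry).** For $s>0$, let
$$\mu_X(s)=\sup\frac{1-e^*(u)}{1-u^*(e)+s},$$
where the supremum is over all norming pairs $(e,e^*)$ and $(u,u^*)$. Let $\mu_X^*=\lim_{s\to0}\mu_X(s)$.

Thus $\mu_X^*$ is the least $C$ such that $1-e^*(u)\le C(1-u^*(e))$ always holds. The function $\mu_X$ is nonincreasing, convex and at most $2/s$. In particular, it is continuous.

**Definition 3 (Sharp face).** The space $X$ has a sharp face if some unit vector $u$ is a convex combination of unit vectors $e_1,\dots,e_n$ that have norming functionals with $e_i^*(u)<1$ for every $i$.

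For example, take the midpoint and the two endpoints of an edge of a square. Our main result is the following classification.

**Theorem III.1.** *As $\epsilon\to0$, the following hold.*

1. *If $\mu_X^*<\infty$, then $\rho_X(\epsilon)=O(\epsilon^{-6-8\mu_X^*})$. If $\mu_X^*=\infty$, then $\ln\rho_X(\epsilon)/\ln(1/\epsilon)\to\infty$.*
2. *If $X$ has a sharp face, then $\ln\rho_X(\epsilon)=\Theta(1/\epsilon)$. If $X$ is finite-dimensional and has no sharp face, then $\ln\rho_X(\epsilon)=o(1/\epsilon)$.*

**Competitive ratio against the offline optimum.** In any $d$-dimensional norm, Sellke's algorithm is $(d+1)$-competitive for finite convex costs and $d$-competitive for convex bodies [3]. We may use it as the baseline. Conversely, a ratio against the optimum is also a ratio against any baseline. Hence the same classification holds for the best competitive ratio of a $(1+\epsilon)$-consistent algorithm, with an extra factor $d+1$ in the upper bounds.

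## IV. `DIP`: Damped Interpolation

### A. A Primer on Interpolation

Let $z_t=a_t-b_t$. We choose a weight $q_t\in[0,1]$ and play $x_t=b_t+y_t$, where $y_t=q_tz_t$. To be robust, we must eventually lower the weight when the advice runs away. To be consistent, we must remain able to return to the advice.

Lowering the weight by $\theta$ can therefore cost $2\theta\|z_t\|$, counting the trip out and the trip back. The available slack is only about $\epsilon\|z_t\|$. At this price, the distance must double order $1/\epsilon$ times before the weight reaches zero.

A moving agent may do better by cutting corners. To measure this, define the *waste* of a step and the total waste and length of a sequence:
$$\omega_t(z)=\|z_t-z_{t-1}\|+\|z_{t-1}\|-\|z_t\|\ge0,$$
$$W_t(z)=\sum_{i=1}^t\omega_i(z),\qquad \mathrm{len}_t(z)=\sum_{i=1}^t\|z_i-z_{i-1}\|.$$

**Definition 4 (Damper).** An $(\eta,\Gamma)$-damper reads any sequence $z_0,z_1,\dots$ with $\|z_0\|=1$ online. It outputs weights $q_t\in[0,1]$ with $q_0=1$, such that $y_t=q_tz_t$ satisfies, for all $t$,
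$$\|y_t\|\le\Gamma,\qquad W_t(y)\le W_t(z)+\eta\,\mathrm{len}_t(z).\tag{1}$$

### B. From Dampers to Robustness

A damper does not see the hitting costs. Algorithm 1 turns it into an algorithm for the full problem.

> **Algorithm 1: Damped Interpolation (`DIP`)**
>
> **Require:** an $(\eta,\Gamma)$-damper with $0<\eta<\epsilon$. Set $\gamma=(\epsilon-\eta)/4$ and $\tau=0$.
>
> At each step $t\ge1$, apply the first rule whose condition holds, and play $x_t=b_t+q_tz_t$.
>
> 1. *(Trust)* If $B_t\ge\gamma A_t$, set $q_t=1$ and $\tau=t$.
> 2. *(Exit)* If $\gamma(A_t-A_\tau)\ge2\Gamma\|z_\tau\|$, set $q_t=0$.
> 3. *(Damp)* Otherwise, let $q_t$ be the damper's last output on $z_\tau/\|z_\tau\|,\dots,z_t/\|z_\tau\|$.

If $z_\tau=0$, the exit condition holds, so the third rule is well defined.

**Theorem IV.1.** *On every input, `DIP` satisfies*
$$\mathrm{cost}_T\le\min\Big\{(1+\epsilon)A_T,\ \frac{160\,\Gamma}{(\epsilon-\eta)^2}B_T\Big\}.$$

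The proof is in Appendix A.

### C. A Damper from the Asymmetry

Our first damper uses only the running maximum $m_t=\max_{i\le t}\|z_i\|$. For $q\in(0,1)$, define
$$v(q)=\max\Bigg\{\frac\eta2,\ \frac{q(1-q)}{1+2\mu_X\big(\frac{\eta}{q(1-q)}\big)}\Bigg\},\qquad \ln\Gamma=\int_0^1\frac{dq}{v(q)}.\tag{2}$$
The damper outputs the weight $q_t$ that solves
$$\int_{q_t}^1\frac{dq}{v(q)}=\min\{\ln m_t,\ln\Gamma\}.$$

**Theorem IV.2.** *This rule is an $(\eta,\Gamma)$-damper. Consequently, there is an absolute constant $C$ such that every normed space satisfies*
$$\rho_X(\epsilon)\le C\min\Big\{\epsilon^{-4}\exp\Big(\frac2\epsilon\Big),\ \ \epsilon^{-6}\exp\Big(8\int_\epsilon^1\mu_X(s)\frac{ds}s\Big)\Big\}.$$

The proof is in Appendix B. Neither bound involves the dimension or a diameter.

## V. Lower Bounds for Any Algorithm

Our hard advice travels away from the baseline in many small steps. Each step points in a direction that makes lowering the weight expensive, while the path as a whole wastes little.

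**Definition 5 (Zigzag).** Let $p>0$ and $\delta\in[0,1]$. A $(p,\delta)$-zigzag consists of a unit vector $u$, finitely many norming pairs $(e_i,e_i^*)$ and weights $\lambda_i>0$ such that
$$\sum_i\lambda_ie_i=u,\qquad \sum_i\lambda_i\le1+\delta,\qquad e_i^*(u)=1-p\ \text{ for all }i.$$

**Theorem V.1.** *Suppose that $X$ has a $(p,\delta)$-zigzag. If $\delta>0$, then*
$$\rho_X(\epsilon)\ge\frac12\Big(1+\frac{\delta}{4\epsilon}\Big)^{p/\delta}-1.$$
*If $\delta=0$ and $\epsilon\le p$, then*
$$\rho_X(\epsilon)\ge\frac\epsilon p\exp\Big(\frac p\epsilon-1\Big)-1.$$
*Both bounds hold for randomized algorithms against an oblivious adversary. They hold when every $f_t$ is the indicator of a line segment, and also when every $f_t$ is finite and $2$-Lipschitz.*

A single asymmetric pair makes only one direction expensive, and its effect fades as the advice follows that direction. The next result shows that such a pair can always be completed to a zigzag, which the advice can repeat indefinitely.

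**Theorem V.2.** *For every $s>0$ with $\mu_X(s)>36$,*
$$\rho_X(\epsilon)\ge\frac12\Big(1+\frac s\epsilon\Big)^{\sqrt{\mu_X(s)}/5}-1.$$

The proofs are in Appendices C and D.

## VI. Extension to Norms without Sharp Faces

The damper in (2) does not suffice to identify the exponential case. Suppose that the only flat pieces of a planar unit circle are two opposite edges, each with a kink at exactly one end. There is no sharp face. However, $\mu_X(s)=\Theta(1/s)$, so Theorem IV.2 gives only an exponential bound. In such a norm, the agent should save its slack until the advice takes a step during which lowering the weight is cheap.

**A damper that waits.** Let $d=\dim X<\infty$ and fix $p\in(0,1/2)$. Set $M=4(8/p)^d$ and $\theta=\eta/14$. Interpolate the input linearly, and insert the points at which its norm first reaches $M,M^2,\dots$. Epoch $k$ ends when the norm first reaches $M^k$.

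The weight stays at $1$ in epoch $1$. In an epoch $k\ge2$ that starts with weight $\bar q$, the damper does the following.

1. At a step from $z$ to $z'$, it replaces the current weight $q$ by a minimizer of
$$\|q'z'-qz\|-(1-p)q'\|z'\|\quad\text{over }q'\in\big[\max\{\bar q-\theta/p,0\},\ q\big].\tag{3}$$
2. At the end of the epoch, it lowers the weight by a further $\theta+(1-\bar q)W^{(k)}/(2M^k)$, stopping at zero. Here $W^{(k)}$ is the waste of $z$ during the epoch.

**Theorem VI.1.** *Suppose that $X$ is finite-dimensional and has no sharp face. For each fixed $p$ and all sufficiently small $\eta$, this rule is an $(\eta,\Gamma)$-damper with*
$$\ln\Gamma\le\frac{42\,p\ln M}{\eta}+O_{X,p}(1).$$

The proof is in Appendix E. We can now prove the classification.

**Proof of Theorem III.1.** The upper bound in part 1 follows from Theorem IV.2. If $\mu_X^*=\infty$, Theorem V.2 gives
$$\liminf_{\epsilon\to0}\frac{\ln\rho_X(\epsilon)}{\ln(1/\epsilon)}\ge\frac{\sqrt{\mu_X(s)}}5$$
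for all small $s$, and the right side is unbounded.

For part 2, take a sharp face, discard any $e_i$ of weight zero, and let $u^*$ norm $u$. Then $u^*$ norms every $e_i$. By mixing each $e_i^*$ with $u^*$, we can make all the values $e_i^*(u)$ equal to their maximum, which is less than $1$. This gives a $(p,0)$-zigzag with $p>0$, so Theorems IV.2 and V.1 yield $\ln\rho_X(\epsilon)=\Theta(1/\epsilon)$.

If $X$ is finite-dimensional and has no sharp face, apply Theorems IV.1 and VI.1 with $\eta=\epsilon/2$. They give
$$\limsup_{\epsilon\to0}\ \epsilon\ln\rho_X(\epsilon)\le84\,p\ln\big(4(8/p)^d\big).$$
The right side tends to zero as $p\to0$. ∎

## VII. Results for Common Norms

**Proposition VII.1.** *The following bounds hold as $\epsilon\to0$ with the norm fixed.*

| | Norm | $\rho_X(\epsilon)$ |
|---|---|---|
| (a) | Inner-product, $L^r$ and Schatten-$r$ norms, $1<r<\infty$ | At most polynomial, uniformly in the dimension |
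| (b) | Any norm that is not smooth or not strictly convex | Superpolynomial |
| (c) | $\lVert\cdot\rVert_1+\lVert\cdot\rVert_r$ on $\mathbb R^d$, with $d\ge3$ and $2\le r<\infty$ | $\exp(\Theta(\epsilon^{-(1-1/r)}))$ |
| (d) | Polyhedral norms with $d\ge2$, and nuclear and spectral norms on matrices of size at least $2\times2$ | $\exp(\Theta(1/\epsilon))$ |
| (e) | $\ell_1^d$ with $d\ge2$ | Between $\exp((2-2/d)/\epsilon)$ and $\exp(2/\epsilon)$, up to polynomial factors |

*Moreover, $\sup_X\rho_X(\epsilon)=\exp(2/\epsilon)$ up to factors polynomial in $1/\epsilon$.*

The proof is in Appendix F. Row (c) shows that the intermediate class contains a continuum of growth rates. It also shows that uniform convexity does not suffice for a polynomial tradeoff.

## VIII. Conclusion

In this paper, we classify normed spaces by the price of using untrusted advice in convex chasing. The price is polynomial exactly when the norm has bounded Bregman asymmetry. In finite dimension, it is exponential exactly when the unit ball has a sharp face.

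Two finer questions remain. We locate the polynomial degree only between order $\sqrt{\mu_X^*}$ and order $\mu_X^*$, for large $\mu_X^*$. We also do not characterize the exponential case in infinite dimension.

## Appendix

### A. Proof of Theorem IV.1

**Consistency.** Let $\Phi_t=\mathrm{cost}_t+\|x_t-a_t\|$, and write $\Delta$ for the increment at step $t$. At a trust step, $x_t=a_t$, and the triangle inequality gives $\Delta\Phi\le\Delta A$.

At any other step, convexity gives $f_t(x_t)\le f_t(a_t)+f_t(b_t)$. Since $\|x_t-a_t\|=\|z_t\|-\|y_t\|$, we have
$$\begin{aligned}\Delta\Phi&\le f_t(a_t)+\Delta B+\|\Delta y\|+\Delta\|z\|-\Delta\|y\|\\&=f_t(a_t)+\Delta B+\|\Delta z\|+\omega_t(y)-\omega_t(z)\\&\le\Delta A+2\Delta B+\omega_t(y)-\omega_t(z).\end{aligned}$$

Regard time $0$ as a trust step. Consider consecutive non-trust steps $\tau+1,\dots,t$ that follow a trust step $\tau$. They consist of damping steps followed by exit steps.

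- By (1), the damping steps contribute at most $\eta(A_t-A_\tau+B_t-B_\tau)$ to $\sum_i(\omega_i(y)-\omega_i(z))$.
- The first exit step $i$ has $\omega_i(y)=2\|y_{i-1}\|\le2\Gamma\|z_\tau\|\le\gamma(A_t-A_\tau)$.
- Later exit steps have $\omega_i(y)=0$.

Therefore,
$$\Phi_t-\Phi_\tau\le(1+\eta+\gamma)(A_t-A_\tau)+3(B_t-B_\tau).$$
Now fix any $T$. If $t'\le T$ is the last non-trust step, the baseline's total cost on non-trust steps is at most $B_{t'}<\gamma A_{t'}\le\gamma A_T$. Summing over all steps gives
$$\Phi_T\le(1+\eta+4\gamma)A_T=(1+\epsilon)A_T.$$

**Robustness.** Let $\tau\le T$ be the last trust step, and put $\sigma=\|z_\tau\|$. Then $A_\tau\le B_T/\gamma$ and $\sigma\le A_\tau+B_\tau\le2B_T/\gamma$.

Let $t$ be the last damping step in $(\tau,T]$, or $t=\tau$ if there is none. Then $A_t\le A_\tau+2\Gamma\sigma/\gamma$ and $\|y_t\|\le\Gamma\sigma$. After step $t$, the agent follows the baseline. Using consistency at time $t$ and $\gamma\le1/4$, we obtain
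$$\mathrm{cost}_T\le2A_t+\Gamma\sigma+B_T\le\Big(\frac2\gamma+\frac{8\Gamma}{\gamma^2}+\frac{2\Gamma}\gamma+1\Big)B_T\le\frac{10\Gamma}{\gamma^2}B_T.\qquad∎$$

### B. Proof of Theorem IV.2

The weight is zero once $m_t\ge\Gamma$, so $\|y_t\|\le\Gamma$.

To bound the waste, interpolate $z$ linearly and define $m$, $q$ and $y=qz$ at all real times by the same formulas. By convexity of the norm, their values at integer times are unchanged. On a bounded time interval, these functions are Lipschitz and take values in finite-dimensional spaces. Define the waste rates
$$\omega_z=\|\dot z\|-\tfrac{d}{dt}\|z\|,\qquad\omega_y=\|\dot y\|-\tfrac d{dt}\|y\|.$$
Then $W_t(z)=\int_0^t\omega_z$. Also $W_t(y)\le\int_0^t\omega_y$, because a chord is no longer than its arc. It suffices to prove
$$\omega_y\le\omega_z+\eta\|\dot z\|\tag{4}$$
at every positive time at which $z$, $\|z\|$, $m$ and $q$ are differentiable.

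If $\dot q=0$, then $\omega_y=q\omega_z$ and (4) holds. Otherwise, $0<q<1$, $\dot m>0$ and $\|z\|=m$. Let $u=z/m$, and fix a functional $u^*$ that norms $u$. The nonnegative functions $m-\|z\|$ and $\|z\|-u^*(z)$ vanish at this time, so their derivatives vanish too. Thus
$$u^*(\dot z)=\tfrac d{dt}\|z\|=\dot m\le\|\dot z\|.$$
With $v=v(q)$, we have $\dot y=q\dot z-v\dot m\,u$ and $\frac d{dt}\|y\|=(q-v)\dot m=u^*(\dot y)$.

Let $e^*$ norm $\dot y$. Then $\|\dot y\|\le q\|\dot z\|-v\dot m\,e^*(u)$, and hence
$$\omega_y\le q\omega_z+v\dot m\,(1-e^*(u)).\tag{5}$$
If $v=\eta/2$, this proves (4).

Otherwise, put $s=\eta/(q(1-q))$ and $\mu=\mu_X(s)$, so that $v=q(1-q)/(1+2\mu)$. Since $q-v\ge2\mu q/(1+2\mu)>0$, we have $\dot y\ne0$ and
$$\mu v\dot m\le\frac{1-q}2(q-v)\dot m\le\frac{1-q}{2}\|\dot y\|,\qquad \mu vs\le\frac\eta2.$$
Definition 2 with $e=\dot y/\|\dot y\|$ gives $1-e^*(u)\le\mu(\omega_y/\|\dot y\|+s)$. Substituting into (5) yields
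$$\frac{1+q}2\,\omega_y\le q\omega_z+\frac\eta2\dot m.$$
This implies (4), because $(1+q)/2\ge\max\{q,1/2\}$.

It remains to estimate $\Gamma$. We always have $\ln\Gamma\le2/\eta$. Taking $\eta=\epsilon/(1+\epsilon)$ in Theorem IV.1 gives the first bound.

For the second bound, take $\eta=\epsilon/2$. Since $v$ is symmetric about $1/2$ and $\mu_X$ is nonincreasing,
$$\ln\Gamma\le2\int_0^\eta\frac2\eta\,dq+4\int_\eta^{1/2}\big(1+2\mu_X(\eta/q)\big)\frac{dq}q=4+4\ln\frac1\epsilon+8\int_\epsilon^1\mu_X(s)\frac{ds}s.$$
Theorem IV.1 completes the proof. ∎

### C. Proof of Theorem V.1

**The instance.** Let $\Lambda=\sum_i\lambda_i\in[1,2]$. Fix $h\in(0,1/4)$ and put $R_k=1+kh$. The starting point is $u$. In round $k=0,1,\dots$, the advice $z$ moves from $R_ku$ to $R_{k+1}u$ by the steps $h\lambda_ie_i$. At each step, the hitting cost is $0$ on the segment $[0,z]$ and infinite elsewhere. The baseline moves to the origin and stays there, at total cost $1$.

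The agent's position has the form $qz$ with $q\in[0,1]$. For a randomized agent, we use its mean position, whose movement is at most the expected movement. Let $1-\pi_k$ be the weight at the start of round $k$, so that $\pi_0=0$. Let $c_k$ be the movement in round $k$, and put $C_K=\sum_{k<K}c_k$.

After $K$ rounds, the input could end with a request for the single point $R_Ku$. This costs the advice nothing. Consistency therefore requires
$$C_K+\pi_KR_K\le(1+\epsilon)\Lambda Kh\le4Kh.\tag{6}$$

**One round.** A step of the agent in round $k$ equals
$$q'z'-qz=qh\lambda_ie_i+(q'-q)z',$$
where $\|z'-R_{k+1}u\|\le2h$ and $\|z'\|\ge1/2$. Hence the total variation $V_k$ of the weight in this round is at most $2c_k+4h$. Applying $e_i^*$ to the step gives
$$\|q'z'-qz\|\ge qh\lambda_i+(1-p)R_{k+1}(q'-q)-2h|q'-q|.$$
Throughout the round, $q\ge1-\pi_k-V_k$. Summing over its steps, we get
$$c_k\ge\Lambda h(1-\pi_k)-(1-p)R_{k+1}(\pi_{k+1}-\pi_k)-4hV_k.$$

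**Summing the rounds.** Let $I_K=h\sum_{k<K}\pi_k$. Summation by parts gives
$$\sum_{k<K}R_{k+1}(\pi_{k+1}-\pi_k)=R_K\pi_K-I_K.$$
Also, $\sum_{k<K}V_k\le12Kh$ by (6). Thus
$$C_K\ge\Lambda(Kh-I_K)-(1-p)(R_K\pi_K-I_K)-48Kh^2.$$
Put $\epsilon'=(1+\delta)\epsilon+48h$. Combining the last inequality with (6) yields
$$pR_K\pi_K\le(p+\delta)I_K+\epsilon'(R_K-1).\tag{7}$$

Define $\psi(R)=(\epsilon'/\delta)(R^{\delta/p}-1)$, or $\psi(R)=(\epsilon'/p)\ln R$ if $\delta=0$. This function is increasing, and differentiation verifies that
$$pR\psi(R)=(p+\delta)\int_1^R\psi+\epsilon'(R-1).$$
If $\pi_k\le\psi(R_k)$ for all $k<K$, then $I_K\le\int_1^{R_K}\psi$, and (7) gives $\pi_K\le\psi(R_K)$. By induction, this holds for all $K$.

The agent starts at norm $1$ and reaches norm $(1-\pi_K)R_K$, while the baseline pays $1$. Its robustness is therefore at least $(1-\psi(R_K))R_K-1$. Now let $h\to0$ and $R_K\to R$.

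- If $\delta>0$, choose $R=(1+\delta/(4\epsilon))^{p/\delta}$. The limiting value of $\psi(R)$ is at most $1/2$.
- If $\delta=0$, choose $R=\exp(p/\epsilon-1)$. The limiting value of $\psi(R)$ is $1-\epsilon/p$.

These are the claimed bounds.

**Finite costs.** Replace each indicator by twice the distance to its segment. Moving each action to a nearest point of the segment increases the total movement by at most the hitting cost that it removes. The same bounds follow. ∎

### D. Proof of Theorem V.2

Take norming pairs $(e,e^*)$ and $(g,g^*)$. Put
$$P=1-e^*(g),\qquad D=1-g^*(e)+s,$$
and suppose that $P/D\ge36$. Then $D\le1/18$, and $e,g$ are linearly independent. We work in their span, since functionals extend to $X$ by the Hahn–Banach theorem. Let
$$h=\sqrt{D/P}\le\tfrac16,\qquad x=(1-h)e+hg,\qquad\beta=e^*(x)=1-hP\ge\tfrac23.$$
Since $hP\ge6D$, we have
$$1\ge\|x\|\ge g^*(x)\ge1-D>\beta.\tag{8}$$

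We now find a second direction with the same price as $e$. Let $\varphi$ minimize $\varphi(e)$ over the dual unit ball subject to $\varphi(x)\ge\beta$. The constraint and $\varphi(g)\le1$ imply
$$\varphi(e)\ge\frac{\beta-h}{1-h}>0.$$
By (8), the constraint can be satisfied strictly. Hence there is a Lagrange multiplier $\nu\ge0$ such that $\varphi$ norms $\nu x-e$ and $\nu(\varphi(x)-\beta)=0$. If $\nu$ were zero, we would have $\varphi(e)=-1$. So $\nu>0$ and $\varphi(x)=\beta$.

Split $x$ into the two nonzero vectors $e/\nu$ and $x-e/\nu$. They are normed by $e^*$ and $\varphi$, respectively, and both functionals take the value $\beta$ at $x$. Since $0\le\|x-e/\nu\|=\beta-\varphi(e)/\nu$, we have $1/\nu\le\beta/\varphi(e)$. The total length of the two vectors is therefore
$$\beta+\frac{1-\varphi(e)}\nu\le\frac\beta{\varphi(e)}\le\frac{\beta(1-h)}{\beta-h}=1+\frac{h^2P}{\beta-h}\le1+2D.$$

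After dividing by $\|x\|$, the total length is at most $(1+2D)/(1-D)\le1+4D$. We obtain a $(p,4D)$-zigzag with
$$p=1-\frac\beta{\|x\|}\ge\|x\|-\beta\ge\big(\sqrt{P/D}-1\big)D.$$
Thus $p/(4D)\ge\sqrt{P/D}/5$. Apply Theorem V.1, use $D\ge s$, and let $P/D$ approach $\mu_X(s)$. ∎

### E. Proof of Theorem VI.1

Call a sequence $y_0,\dots,y_N$ *$p$-lazy* if every nonzero step $y_j-y_{j-1}$ has a norming functional $e_j^*$ with $e_j^*(y_j)\le(1-p)\|y_j\|$.

**Lemma E.1.** *Suppose that $\dim X=d$ and $X$ has no sharp face. For every $p\in(0,1/2)$, there is $\zeta>0$ such that every $p$-lazy sequence with $\|y_N\|\ge2(8/p)^d\|y_0\|>0$ satisfies $W_N(y)\ge\zeta^2\|y_N\|$.*

*Proof.* Call norming pairs $(g_0,g_0^*),\dots,(g_d,g_d^*)$ a *$\zeta$-chain* if both of the following hold:

- $g_j^*(g_{j+1})\le1-p/2$ for all $j<d$.
- Some $\varphi$ in the dual unit ball has $\varphi(g_j)\ge1-\zeta$ for all $j$.

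There is no $0$-chain. Indeed, in such a chain, some $g_{k+1}$ is a linear combination of $g_0,\dots,g_k$. Applying $\varphi$ shows that the coefficients sum to $1$. Hence $g_k^*$ cannot equal $1$ on all of $g_0,\dots,g_k$. The same is true of each $g_j^*$ with $j<k$. The average of $g_0,\dots,g_k$ is a unit vector, because $\varphi$ equals $1$ on it. It therefore gives a sharp face, a contradiction.

By compactness, there is no $\zeta$-chain for some $\zeta>0$. We may assume $\zeta\le(p/8)^d/2$.

Suppose that $W_N(y)<\zeta^2\|y_N\|$. Discard the zero steps, and write $y_j-y_{j-1}=l_je_j$ with $l_j>0$ and $\|e_j\|=1$. Let $L_i=\|y_0\|+\sum_{j\le i}l_j$, so that $L_i\ge\|y_i\|$. If $\varphi$ norms $y_N$, then
$$\sum_jl_j(1-\varphi(e_j))\le L_N-\|y_N\|=W_N(y).$$
Call step $j$ *good* if $\varphi(e_j)\ge1-\zeta$. The other steps have total length less than $\zeta L_N$. Since $L_0\le L_N/2$, some good step $i$ has $L_i\ge L_N/2$.

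Now take any good step $i$ with $L_i\ge(p/8)^{d-1}L_N/2$. Then $pL_i/8\ge\max\{\|y_0\|,\zeta L_N\}$. By laziness,
$$pL_i\le L_i-e_i^*(y_i)=\big(\|y_0\|-e_i^*(y_0)\big)+\sum_{j\le i}l_j\big(1-e_i^*(e_j)\big).$$
The initial term and the steps with $L_j\le pL_i/8$ together contribute at most $pL_i/4$. The steps that are not good also contribute at most $pL_i/4$. The remaining steps have total length at most $L_i$. Hence some good step $j$ satisfies $L_j>pL_i/8$ and $e_i^*(e_j)\le1-p/2$.

Starting from a good step with $L_i\ge L_N/2$, we can apply this argument $d$ times. It produces a $\zeta$-chain, a contradiction. ∎

We now analyze the damper. Treat each end-of-epoch reduction as an extra step at which $z$ stays fixed. The inserted points and extra steps leave the length and waste of $z$ unchanged, and they can only increase the waste of $y$. It therefore suffices to prove (1) for the refined sequence.

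**Waste.** Comparing the minimizer in (3) with $q'=q$ gives
$$\omega(y)\le q\,\omega(z)+p(q-q')\|z'\|.$$
Thus, before its final reduction, epoch $k$ contributes at most
$$\bar q\,W^{(k)}+\theta M^k\tag{9}$$
to the waste of $y$. The final reduction adds at most $2\theta M^k+(1-\bar q)W^{(k)}$. So a completed epoch adds at most $3\theta M^k$ to $W(y)-W(z)$.

An unfinished epoch adds at most $\theta m$, where $m$ is the running maximum of $\|z\|$. Summing the geometric series gives $W(y)-W(z)\le7\theta m$. The difference is zero during epoch $1$, and afterwards $\mathrm{len}(z)\ge m-1\ge m/2$. Since $\eta=14\theta$, the waste bound in (1) holds.

**Radius.** Assume that $\theta\le\zeta^2p/4$, which also gives $\theta\le p^2/2$. We count the epochs $k\ge2$ that finish with positive weight.

1. Each such epoch lowers the weight by at least $\theta$. Hence at most $2p/\theta+1$ of them start with $\bar q\notin[p,1-p]$.
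2. An epoch that reaches the lower endpoint in (3) lowers the weight by at least $\theta/p$. There are at most $p/\theta$ of these.
3. In every other epoch, $\bar q\in[p,1-p]$ and the lower endpoint is never reached.

Consider an epoch of the third kind. At each minimizer in (3), the left derivative of the objective is nonpositive. This derivative equals
$$\min\{e^*(z'):e^*\text{ norms }q'z'-qz\}-(1-p)\|z'\|.$$
Hence $y$ is $p$-lazy until the final reduction. During this time the weight stays above $\bar q/2$, so $\|y\|$ grows by a factor of at least $M/2$ and ends at least $pM^k/2$. Lemma E.1 and (9) give
$$W^{(k)}\ge\zeta^2pM^k/2-\theta M^k\ge\zeta^2pM^k/4.$$
The final reduction then lowers the weight by at least $\zeta^2p^2/8$. There are thus at most $8/(\zeta p)^2$ epochs of the third kind.

Consequently, the weight is zero after $3p/\theta+O_{X,p}(1)$ epochs. Since $\|y\|\le M^k$ during epoch $k$, the bound on $\Gamma$ follows. ∎

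### F. Proof of Proposition VII.1

By the Hahn–Banach theorem, $\mu_E^*\le\mu_X^*$ for every subspace $E$ of $X$, and a sharp face of $E$ is also one of $X$.

**(a)** For inner products, $e^*(u)=u^*(e)$, so $\mu_X^*=1$. Next, let
$$D_r(x,y)=\frac{|x|^r}r+\Big(1-\frac1r\Big)|y|^r-x\,\mathrm{sgn}(y)|y|^{r-1}$$
be the scalar Bregman divergence of $|x|^r/r$. It satisfies $D_r(x,y)\le C_rD_r(y,x)$ for a finite constant $C_r$ [13], [14]. Indeed, the ratio is scale invariant, is continuous off the diagonal, and tends to $1$ at nonzero diagonal points.

For unit vectors in $L^r$, we have $1-e^*(u)=\int D_r(u,e)$. For symmetric matrices $u,e$ of unit Schatten norm, with orthonormal eigenpairs $(\alpha_i,\xi_i)$ and $(\beta_j,\chi_j)$,
$$1-e^*(u)=\sum_{i,j}\langle\xi_i,\chi_j\rangle^2D_r(\alpha_i,\beta_j).$$
In both cases, $\mu_X^*\le C_r$. General matrices embed in symmetric ones by $Z\mapsto\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$, which multiplies the norm by a constant.

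**(b)** Suppose that the unit sphere contains a nontrivial segment $[u,g]$, chosen maximal within its line. Let $u^*$ equal $1$ on the segment and have dual norm $1$. For $t>0$, the point $x=g+t(g-u)$ has $u^*(x)=1$ and $\|x\|=1+c$ with $c>0$. Put $e=x/\|x\|$ and let $e^*$ norm $e$. Then $0<1-u^*(e)\le c$, while
$$1+c=e^*(x)\le1+t(1-e^*(u)).$$
Hence $\mu_X^*\ge1/t$ for every $t>0$.

If the norm is not smooth, some plane $E\subseteq X$ is not smooth, and the unit sphere of its dual contains a segment. The norming pairs of the dual plane are those of $E$ reversed. The two planes therefore have the same asymmetry constant, so again $\mu_X^*=\infty$.

**(c)** Take two norming pairs, and let $\hat e,\hat u$ be $e,u$ normalized in $\ell_r$. Then
$$\begin{aligned}1-u^*(e)&\ge2-\|e+u\|\ge\|e\|_r+\|u\|_r-\|e+u\|_r\\&\ge\min\{\|e\|_r,\|u\|_r\}\big(2-\|\hat e+\hat u\|_r\big)\ge c_{d,r}\|e-u\|^r.\end{aligned}$$
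The last step uses Clarkson's inequality [15],
$$\|(\hat e+\hat u)/2\|_r^r+\|(\hat e-\hat u)/2\|_r^r\le1,$$
together with the equivalence of norms and the fact that normalization is Lipschitz away from zero. Since $1-e^*(u)\le\|e-u\|$, we get $\mu_X(s)=O(s^{-(1-1/r)})$. Theorem IV.2 gives the upper bound.

For the lower bound, work in the first three coordinates and put $h=\epsilon^{1/r}/2$. The vectors $w_1=(1,2h,0)$ and $w_2=(1,0,2h)$ have mean $w=(1,h,h)$. They satisfy $1\le\|w\|\le4$ and $\|w_i\|\le\|w\|+\epsilon$.

The functional $(1,1,-1)+\nabla\|\cdot\|_r(w_1)$ norms $w_1$, and its value at $w$ is at most $\|w\|-2h$. Exchanging the last two coordinates gives a functional that norms $w_2$ and has the same value at $w$. After normalization, this is a $(p,\epsilon)$-zigzag with $p\ge\epsilon^{1/r}/4$. Theorem V.1 applies.

**(d)** Every vertex of a polytope has a supporting hyperplane that meets the polytope only at that vertex. The midpoint of an edge therefore gives a sharp face. The nuclear and spectral norms contain $\ell_1^2$ and $\ell_\infty^2$ as subspaces of diagonal matrices.

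**(e)** Take $u=(1/d,\dots,1/d)$ and the standard basis vectors $e_i$. Let $e_i^*$ have entry $1$ in coordinate $i$ and $-1$ elsewhere. This is a $(2-2/d,0)$-zigzag, so Theorems IV.2 and V.1 give the two bounds. Choosing $d\ge\max\{2,1/\epsilon\}$ proves the final claim. ∎
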